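# Multi-Hop Spectrum Access: Pure Equilibria Exist up to the Discrepancy of the Interference Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—Payoff-based channel access protocols for cognitive radio networks (CRN) aim at a pure Nash equilibrium. Such a state exists when all secondary users (SUs) hear each other, but it may not exist in a multi-hop network. We determine how close to equilibrium a multi-hop network can be brought when interference is mutual and the SUs have arbitrary user-specific decreasing payoffs. An allocation has slack $d$ if no SU would gain by moving to another channel that is charged with $d$ extra interferers. Fix a number $C\ge3$ of channels and an interference graph on $n$ sites, each of which may host several SUs. We prove that the worst-case slack equals the hereditary discrepancy of the graph, up to a factor $O(\log n)$ and an additive constant. For the main network models we obtain the exact order. It is $\Theta(\Delta^{1/4})$ for unit disk networks with at most $\Delta$ SUs in range of any SU, bounded for networks on a line, and $\Theta(\sqrt N)$ for arbitrary graphs with $N$ SUs. On connected networks with Lipschitz, noise-free payoffs, a bounded-memory payoff-based protocol attains the corresponding accuracy.**

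## I. Introduction

In a decentralized CRN, each SU has to select a channel from its own observations. Iellamo, Chen and Coupechoux [1] proposed a retrospective protocol for this task, in which an SU returns to the channel that gave its best remembered payoff. Their analysis rests on Milchtaich's theorem [2]: if all SUs interfere with each other, a pure Nash equilibrium (PNE) exists however different their payoff functions are. They left multi-hop networks as future work.

In a multi-hop network there may be no PNE to converge to [3]. One must therefore first ask how much of Milchtaich's theorem survives on a given interference graph. The answer limits every protocol that settles on a fixed allocation.

In this paper, we show that the answer is given by *combinatorial discrepancy*, which measures how evenly a set of sites can be split in two within all neighborhoods at once. For any fixed number $C\ge3$ of channels, we obtain two main results.

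1. On every interference graph, the slack needed to guarantee an equilibrium is the hereditary discrepancy, up to a logarithmic factor and an additive constant (Theorem 2). The lower bound needs only a bounded number of SUs per site. With three channels it holds for the throughput model $\mu_i p_j(\cdot)$ of [1].
2. For unit ball networks in dimension $k\ge2$, the worst-case slack is $\Theta(\Delta^{1/2-1/(2k)})$. For arbitrary graphs it is $\Theta(\sqrt N)$ (Theorem 4).

The main difficulty is the lower bound. Interference is mutual, so no SU wants to follow a neighbor that wants to avoid it. With two channels, this symmetry even guarantees an exact PNE on every graph [3]. We turn the same symmetry into a conservation law. With three channels, the law forces every approximate equilibrium of a suitable game to solve a rounding problem that has no solution.

Section II reviews earlier work. Section III defines the game, and Section IV describes a protocol for it. Section V contains the analysis, and Section VI evaluates the bounds on the main network models.

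## II. Related Work

A first group of papers studies exact equilibria of congestion games on graphs. Bilò *et al.* [4] consider linear costs shared by all players. For user-specific payoffs, Tekin *et al.* [3] prove existence with two channels and on trees and loops. They also give an example with five users and three channels that has no PNE. Southwell *et al.* [5] treat weighted and directed graphs. These works do not quantify how far from equilibrium a network may be forced to remain.

A second group studies approximate pure equilibria when each player changes the payoff of another by at most $\lambda$. Azrieli and Shmaya [6] guarantee an additive error $O(\lambda\sqrt{N\log(NC)})$. To our knowledge, their random rounding argument was the best general tool available for our game. Their lower bound of order $\lambda\sqrt N$ uses two teams with opposite interests and is not a congestion game. For anonymous games, the error does not grow with $N$ [6], [7]. We identify the graph parameter that interpolates between these two cases, and show that the square root becomes a fourth root in the plane.

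Rounding a fractional solution is an established way to obtain nearly stable outcomes, for example in matching with couples [8]. Manurangsi and Suksompong [9] relate fair division among groups to discrepancy in both directions. Our upper bound uses the halving argument of Lovász, Spencer and Vesztergombi [10], whose multicolor versions are studied in [11]. The counting step of our lower bound is in the spirit of the volume argument of [10], and Lemma 5 follows the Fourier method of Beck [12]. The game that converts discrepancy into nonexistence of equilibria is, as far as we know, new. The protocol is a direct adaptation of trial and error learning [13], [14].

## III. System Model and Game Formulation

The network is an undirected graph $H$ on a set $V$ of $n$ sites. Its *interference matrix* $A$ is defined by $A_{zz'}=1$ if $z=z'$ or if $z$ and $z'$ are adjacent, and $A_{zz'}=0$ otherwise. There are $C\ge2$ channels and $N$ SUs. SU $j$ is located at site $z_j$, and a site may host any number of SUs, including none. Two SUs interfere if their sites are equal or adjacent. With one SU per site, this is the model of [3].

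In a profile $\mathbf s$, SU $j$ uses channel $s_j$. The load of channel $i$ at site $z$ is
$$L_i(z)=\sum_{j:\,s_j=i}A_{z z_j}.$$

**Definition 1** (Multi-hop spectrum access game). *Each SU $j$ has, for each channel $i$, a strictly decreasing function $U_j(i,\cdot)$ on the positive integers. Its payoff is $U_j(s_j,L_{s_j}(z_j))$. The game is $\lambda$-Lipschitz if $U_j(i,\ell)-U_j(i,\ell+1)\le\lambda$ for all $j,i,\ell$.*

The game of [1] has a single site and $U_j(i,\ell)=\mu_ip_j(\ell)$. Here $\mu_i$ is the availability of channel $i$, and $p_j$ is the success probability of SU $j$.

**Definition 2** (Slack). *For an integer $d\ge0$, a profile is an equilibrium with slack $d$ if, for all $j$ and all $i\ne s_j$,*
$$U_j\big(s_j,L_{s_j}(z_j)\big)\ \ge\ U_j\big(i,L_i(z_j)+1+d\big). \tag{1}$$
*We write $d_C(H)$ for the least $d$ such that every game on $H$ with $C$ channels has an equilibrium with slack $d$.*

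Slack $0$ is the PNE condition. We also call a profile a *$\tau$-approximate PNE* if no SU gains more than $\tau$ by deviating. In a $\lambda$-Lipschitz game, an equilibrium with slack $d$ is a $\lambda d$-approximate PNE.

Some slack is needed as soon as the network has a hidden terminal.

**Proposition 1.** *We have $d_C(H)=0$ for all $C$ if and only if every connected component of $H$ is complete.*

*Proof:* Sufficiency is Milchtaich's theorem [2]. If some component is not complete, $H$ has an induced path with a left, a middle and a right site. Place nine SUs as follows.

| Group | Location | First choice | Interferers tolerated | Fallback |
|---|---|---|---|---|
| 1 | one middle | 1 | 0 | 2 |
| 2 | one left, one right | 2 | 0 | 3 |
| 3 | two middle | 3 | 1 | 4 |
| 4 | two left | 4 | 1 | 5 |
| 5 | one middle | 5 | 1 | 6 |
| 6 | one right | 5 | 0 | 1 |

Each SU prefers its first choice, within its tolerance, to its fallback at any load. It prefers the fallback at any load to everything else.

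Consider a PNE. If group 1 falls back, then so do groups 2, 3, 4 and 5 in turn. Group 6 then uses channel 5, so group 1 prefers channel 1. If group 1 uses its first choice, then so do groups 2, 3, 4 and 5 in turn. Group 6 then uses channel 1, so group 1 prefers to fall back. Both cases are contradictory. ■

## IV. Spectrum Access Protocol with Tolerance

Algorithm 1 has an exploration probability $\epsilon$ and a tolerance $\tau$. An SU is either *restless* or *settled*. A settled SU remembers a reference channel, a reference payoff and one flag. As in [1], iterations are synchronous and each SU observes only its own payoff, without noise.

**Algorithm 1** (executed at each SU, initially restless). At each iteration:

- **If restless:** use a uniformly random channel. With probability $1/2$, become settled, take this channel and its payoff as references, and lower the flag.
- **If settled, with probability $\epsilon$:** *probe* a uniformly random channel other than the reference channel. Become restless if the payoff exceeds the reference payoff by more than $\tau$.
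- **If settled, with probability $1-\epsilon$:** use the reference channel. If the payoff equals the reference payoff, lower the flag. Otherwise raise the flag, or become restless if it was already raised.

Section V determines the values of $\tau$ for which this protocol, or any other, is guaranteed a state to settle on.

## V. Equilibrium and Convergence Analysis

### A. Tools from Discrepancy Theory

**Definition 3** ([10]). *The hereditary discrepancy and the determinant bound of a matrix $A$ are*
$$\operatorname{herdisc}(A)=\max_J\min_{\chi\in\{\pm1\}^J}\|A_J\chi\|_\infty,\qquad \operatorname{detlb}(A)=\max_{k}\max_{M}|\det M|^{1/k}.$$
*Here $A_J$ consists of the columns in a set $J$, and $M$ ranges over the $k\times k$ submatrices of $A$.*

Both quantities are at least $1$ for an interference matrix. We use the following known results.

**Theorem 1.**

*(a) ([15], improving [16]) Every $n\times n$ matrix satisfies $\operatorname{herdisc}(A)=O(\log 2n)\operatorname{detlb}(A)$.*

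*(b) ([17]) Every $n\times n$ zero-one matrix satisfies $\operatorname{herdisc}(A)=O(\sqrt n)$.*

*(c) ([18]) Let $k\ge2$. Suppose that a set system on $m$ points has $O(t^k)$ distinct traces on every set of $t$ points. Then the points can be given signs $\pm1$ so that the sum over each set has modulus $O(m^{1/2-1/(2k)})$.*

Below, $\|\cdot\|$ denotes the Euclidean norm.

### B. Upper Bound

Put $h=(C-1)\operatorname{herdisc}(A)$. A *fractional profile* $\pi$ gives each SU $j$ a probability vector $(\pi_{ji})_i$. Its loads are $\bar L_i(z)=\sum_jA_{zz_j}\pi_{ji}$.

**Lemma 1.** *For every fractional profile $\pi$, there is a profile $\mathbf s$ with $\pi_{js_j}>0$ for all $j$ and $|L_i(z)-\bar L_i(z)|\le h$ for all $i,z$.*

*Proof:* Suppose that all $\pi_{ji}$ are multiples of $2^{-t}$, with $t\ge1$. For each SU, the number of channels carrying an odd multiple is even. Split these channels into pairs.

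Fix two channels $i<i'$ and consider the SUs that hold this pair. They can be given signs $\chi_j$ such that $|\sum_jA_{zz_j}\chi_j|\le\operatorname{herdisc}(A)$ for all $z$. Indeed, SUs at the same site cancel two by two, and Definition 3 applies to those that remain. Let each of these SUs move mass $\chi_j2^{-t}$ from $i$ to $i'$.

After all pairs are treated, the entries are nonnegative multiples of $2^{-t+1}$, and zero entries are still zero. Each load has changed by at most $h2^{-t}$. Repeating the step gives a pure profile with total error at most $h$.

A general $\pi$ is a limit of dyadic profiles with the same supports. There are finitely many pure profiles, so the claim passes to the limit. ■

**Proposition 2.** *It holds that $d_C(H)\le 2h-1$.*

*Proof:* Extend each $U_j(i,\cdot)$ to $[1,\infty)$ by linear interpolation. By Kakutani's theorem, there is a fractional profile in which each SU $j$ uses only channels that maximize $U_j(i,\bar L_i(z_j)+h)$. Round it by Lemma 1. With all loads taken at $z_j$,
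$$U_j(s_j,L_{s_j})\ge U_j(s_j,\bar L_{s_j}+h)\ge U_j(i,\bar L_i+h)\ge U_j(i,L_i+2h).$$
This is (1) with $d=2h-1$. ■

### C. Lower Bound

We first pass to a subnetwork with many large eigenvalues.

**Lemma 2.** *Let $D=\operatorname{detlb}(A)$. There is a nonempty set $S\subseteq V$ whose principal submatrix $B$ has at least $|S|/4$ eigenvalues of modulus at least $D/4$. Moreover, every row sum of $B$ is at least $D$.*

*Proof:* Let $M$ be a $k\times k$ submatrix with $|\det M|=D^k$. Let $S$ be the union of its row set and its column set, so that $|S|\le2k$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $M$, and put $t=\lfloor k/2\rfloor$.

By the Cauchy–Binet formula, $(\sigma_1\cdots\sigma_t)^2$ is at most the sum of the squared $t\times t$ minors of $M$. This sum is at most $4^kD^{2t}$. Hence
$$\sigma_{t+1}^{\,k-t}\ge\sigma_{t+1}\cdots\sigma_k\ge2^{-k}D^{k-t},$$
which gives $\sigma_{t+1}\ge D/4$. The symmetric matrix $B$ contains $M$, so it has at least $t+1\ge|S|/4$ eigenvalues of modulus at least $D/4$.

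Expanding $\det M$ along a row or column with $a$ ones gives $D^k\le aD^{k-1}$. This proves the last claim. ■

The next lemma describes one site of our construction. Indices $i$ are taken modulo $3$. For an integer $K\ge20$, let $g(x)=\max(-K,\min(x,K))$.

**Lemma 3.** *Let $u,y\in\mathbb R^3$ with $u_0+u_1+u_2=0$. Suppose that, for each $i$,*
$$|y_i|\le K,\qquad |y_i-g(u_i)|\le2,\qquad y_i=g(u_i)\ \text{ if }|u_i|>K+2. \tag{2}$$
*Put $G=\min(\max_i|u_i|,K)$. Then*
$$\varphi:=-y_0u_2-y_1u_0-y_2u_1\ \ge\ G^2/8-288 .$$

*Proof:* The statement is invariant under cyclic shifts and under $(u,y)\mapsto(-u,-y)$. We may thus write $u=(t,-p,-q)$ with $p,q\ge0$ and $t=p+q$. Write $y=(Y,-P,-Q)$. Then $G=g(t)$ and
$$\varphi=Yq+Pt-Qp .$$

*Case $t\le3K$.* Here $t\le3G$. By (2), $\varphi\ge\psi-4t$, where
$$\psi=Gq+\big[g(p)(p+q)-g(q)p\big].$$
The bracket is nonnegative, because $g(q)\le g(p)$ if $q\le p$, and $g(q)p\le g(p)q$ if $q\ge p$. If $q\ge G/4$, it follows that $\psi\ge G^2/4$. If $q<G/4$, then $p\ge g(p)\ge3G/4$, so the bracket is at least $(g(p)-g(q))p\ge 3G^2/8$. In both situations,
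$$\varphi\ge G^2/4-12G\ge G^2/8-288.$$

*Case $t>3K$.* Here $G=Y=K$. If $p>K+2$, then $P=K$ and $\varphi=2Kq+(K-Q)p$. Both terms are nonnegative. The first is at least $K^2/2$ when $q\ge K/4$, and the second is at least $K^2/2$ when $q<K/4$. If $p\le K+2$, we use $P\ge-2$ and $Q\le K$ to get
$$\varphi\ge(K-2)t-2Kp\ge K^2-10K\ge K^2/2.\qquad ■$$

We now choose a target load vector $v$. Property (c) below says that no short integer vector realizes it, even approximately. Property (b) will let us ignore a small set of sites whose loads are far from the target.

**Lemma 4.** *There are absolute constants $\Gamma\ge300$ and $0<\eta\le1/8$ with the following property. Let $B$ be a symmetric $m\times m$ matrix with at least $m/4$ eigenvalues of modulus at least $\sigma>0$, and let $T>0$. Then there is $v\in\mathbb R^m$ such that, for every set $Z$ of at most $\eta m$ coordinates:*

*(a) $\|v\|\le2\Gamma\sqrt m$;*

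*(b) $v=B\alpha+e$ for some $\alpha$ that vanishes on $Z$, with $\|\alpha\|\le2\Gamma\sqrt m/\sigma$ and $\|e\|\le\sqrt m$;*

*(c) every $X\in\mathbb Z^m$ with $\|X\|\le128\sqrt m$ satisfies*
$$\sum_{z\notin Z}\big((BX)(z)/T-v(z)\big)^2>62^2m .$$

*Proof:* Let $W$ be the span of the eigenvectors whose eigenvalues have modulus at least $\sigma$. Let $v$ be $\Gamma$ times a standard Gaussian vector in $W$. Write $W_Z$ for the subspace of vectors in $W$ that vanish on $Z$. Its codimension in $W$ is at most $|Z|$. We exclude three events, each of probability at most $1/4$.

By Markov's inequality, (a) fails with probability at most $1/4$.

For (c), recall that a ball of radius $r$ in dimension $q$ has volume at most $(2\pi \mathrm e\, r^2/q)^{q/2}$. Placing unit cubes around the integer points shows that there are at most $600^m$ vectors $X$ to consider. Fix one of them and a set $Z$ with $|Z|\le m/8$. Then $q=\dim W_Z\ge m/8$.

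If (c) fails for this pair, the projection of $v$ on $W_Z$ lies within $62\sqrt m$ of the projection of $BX/T$. The projection of $v$ has density at most $(2\pi\Gamma^2)^{-q/2}$. The probability of this event is therefore at most
$$(62\sqrt{8\mathrm e}/\Gamma)^q\le(300/\Gamma)^{m/8}.$$
Take $\Gamma=300\cdot4800^8$. A union bound over at most $1200^m$ pairs gives probability at most $4^{-m}$.

For (b), note that $B$ is invertible on $W$, and its inverse there has norm at most $1/\sigma$. Let $B\alpha$, with $\alpha\in W_Z$, be the orthogonal projection of $v$ on $BW_Z$. Then $\|\alpha\|\le\|v\|/\sigma$, which is the required bound when (a) holds.

For $e=v-B\alpha$, the variable $\|e\|^2/\Gamma^2$ is chi-square with at most $|Z|$ degrees of freedom. If $\eta m<1$, then $Z$ is empty and $e=0$. Otherwise, Chernoff's bound and a union bound show that $\|e\|^2>m$ for some $Z$ with probability at most
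$$(\mathrm e/\eta)^{\eta m}\,2^{\eta m/2}\exp\big(-m/(4\Gamma^2)\big).$$
For $\eta$ small enough, this is at most $\exp(-m/(8\Gamma^2))\le\exp(-1/(8\eta\Gamma^2))\le1/4$. ■

From now on, $K=\lceil40\Gamma/\sqrt\eta\,\rceil$.

**Proposition 3.** *Let $C\ge3$, and let $d\ge0$ satisfy $d+2\le\operatorname{detlb}(A)/(8\Gamma)$. Then there is a $1$-Lipschitz game on $H$, with at most $6K$ SUs per site, that has no $d$-approximate PNE.*

*Proof:* Take $S$ and $B$ from Lemma 2. Put $m=|S|$, $T=d+2$ and $\sigma=\operatorname{detlb}(A)/4$, so that $\sigma\ge2\Gamma T$. Take $v$ from Lemma 4.

*Step 1: the game.* Label three of the channels by $0,1,2$ modulo $3$. Let $a(z)$ be the sum of row $z$ of $B$, and define
$$\theta_i(z)=2Ka(z)+Tv_i(z),\qquad (v_0,v_1,v_2)=(v,0,-v).$$
At each site $z\in S$, place one SU of type $(i,\kappa)$ for each $i\in\{0,1,2\}$ and each $\kappa\in\{-K+\frac12,-K+\frac32,\dots,K-\frac12\}$. Its payoffs are
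$$U(i,\ell)=\theta_i(z)+\kappa T-\ell,\qquad U(i+1,\ell)=1/\ell,$$
and $U(i',\ell)=-d-\ell$ on every other channel $i'$. These functions are strictly decreasing and $1$-Lipschitz.

*Step 2: behavior at one site.* Suppose that a $d$-approximate PNE exists, and put
$$u_i(z)=\big(L_i(z)-\theta_i(z)\big)/T.$$
Channel $i+1$ always gives an SU of type $(i,\kappa)$ a payoff in $(0,1]$. Hence this SU uses channel $i$ or channel $i+1$.

- If it uses $i$, then $\theta_i+\kappa T-L_i\ge-d$, so $u_i\le\kappa+1$.
- If it uses $i+1$, then $\theta_i+\kappa T-L_i-1\le1+d$, so $u_i\ge\kappa-1$.

Let $K+y_i(z)$ be the number of SUs of the types $(i,\cdot)$ at $z$ that use channel $i+1$. This number counts every $\kappa<u_i-1$ and no $\kappa>u_i+1$. Therefore (2) holds at every site.

The number of SUs at $z$ on channel $i$ is $2K+X_i(z)$, where $X_i=y_{i-1}-y_i$ is an integer vector. Consequently,
$$u_i=BX_i/T-v_i,\qquad u_0+u_1+u_2=0. \tag{3}$$
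Lemma 3 now applies at each site. Let $G(z)$ and $\varphi(z)$ be as in that lemma, and define $r\ge0$ by $\sum_zG(z)^2=r^2m$. Since $|y_i|\le G+2$, we have
$$\|X_i\|\le(2r+4)\sqrt m. \tag{4}$$

*Step 3: the conservation law.* Substituting $X_i=y_{i-1}-y_i$ and $u_0+u_1=-u_2$ shows that $\varphi=X_1u_0-X_0u_1$ at each site. Interference is mutual, so $\langle X_1,BX_0\rangle=\langle X_0,BX_1\rangle$. With (3), this gives
$$\sum_z\varphi(z)=-\langle X_1,v\rangle .$$
By Lemma 3,
$$(r^2/8-288)\,m\le|\langle X_1,v\rangle|. \tag{5}$$

*Step 4: few sites are saturated.* By (4), (5) and Lemma 4(a), we have $r^2/8-288\le2\Gamma(2r+4)$. Hence $r\le40\Gamma$. The set $Z=\{z:G(z)=K\}$ therefore has at most $r^2m/K^2\le\eta m$ elements. Outside $Z$, we have $G=\max_i|u_i|$, so
$$\sum_{z\notin Z}u_i(z)^2\le r^2m\qquad(i=0,1,2). \tag{6}$$

*Step 5: the loads are too close to the target.* Write $v=B\alpha+e$ as in Lemma 4(b) for this set $Z$. By (3), $BX_1=Tu_1$. Since $\alpha$ vanishes on $Z$, inequalities (4) and (6) give
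$$|\langle X_1,v\rangle|\le T|\langle u_1,\alpha\rangle|+|\langle X_1,e\rangle|\le\frac{2\Gamma T}{\sigma}\,rm+(2r+4)m\le(3r+4)m .$$
Now (5) yields $r^2/8\le3r+292$, so $r\le62$.

By (4), the integer vector $X_0$ has norm at most $128\sqrt m$. By (3) and (6),
$$\sum_{z\notin Z}\big((BX_0)(z)/T-v(z)\big)^2\le62^2m .$$
This contradicts Lemma 4(c). ■

### D. Main Results

**Theorem 2** (Slack and discrepancy). *There are absolute constants $c>0$ and $K_0$ such that, for every graph $H$ on $n$ sites and every $C\ge3$,*
$$c\operatorname{detlb}(A)-2\ <\ d_C(H)\ \le\ 2(C-1)\operatorname{herdisc}(A)-1 .$$
*In particular, $d_C(H)+2=\Omega(\operatorname{herdisc}(A)/\log 2n)$.*

*More precisely, for every integer $d$ with $0\le d\le c\operatorname{detlb}(A)-2$, there are games on $H$ of each of the following kinds, with at most $K_0$ SUs per site:*

*(a) a $1$-Lipschitz game with $C$ channels and no $d$-approximate PNE;*

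*(b) for any three distinct availabilities $\mu_i>0$, a three-channel game with payoffs $\mu_ip_j(\ell)$ and no equilibrium with slack $d$.*

*Proof:* Take $c=1/(8\Gamma)$ and $K_0=60K$. The upper bound is Proposition 2. Part (a) is Proposition 3, and it implies the lower bound. The logarithmic estimate follows from Theorem 1(a).

For (b), label the channels so that $\mu_0>\mu_1>\mu_2$, and start from the three-channel game of Proposition 3. At a site $z\in S$, the original SUs create a total load $w=6Ka(z)$. By Lemma 2, $w\ge d+2$. We add two groups of SUs to each site of $S$.

The first group has $36K$ SUs. Their $p_j$ is so close to a constant that channel $0$ at any load beats every other channel at any load. The second group has $18K$ SUs. Their $p_j$ is nearly constant on $[1,5w]$ and nearly zero from $6w$ on.

In an equilibrium with slack $d$, the first group uses channel $0$. Thus $L_0\ge6w$ and $L_1,L_2\le4w$, and (1) forces the second group onto channel $1$. The added SUs therefore contribute the fixed loads $(o_0,o_1,o_2)=(6w,3w,0)$.

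For an original SU $j$, every load of channel $i$ that appears in (1) now lies in $o_i+[1,2w]$. These three intervals are disjoint. On them, set
$$p_j(o_i+\ell)=\frac{\mu_2}{2\mu_i}\big(1+\delta U_j(i,\ell)\big),\qquad 1\le\ell\le2w .$$
For small $\delta>0$, this extends to a strictly decreasing function with values in $(0,1)$. The payoffs $\mu_ip_j(o_i+\ell)$ are ordered exactly as the $U_j(i,\ell)$. An equilibrium with slack $d$ would thus restrict to one of the original game, which has none. ■

**Theorem 3** (Convergence). *Consider a $\lambda$-Lipschitz game whose occupied sites form a connected graph. Suppose that all SUs run Algorithm 1 with $\tau\ge\lambda\,d_C(H)$. As $\epsilon\to0$:*

*(a) from any state, the expected time until all SUs are settled on a $\tau$-approximate PNE is $O(1/\epsilon)$;*

*(b) almost surely, the long-run fraction of iterations in which a $\tau$-approximate PNE is played is $1-O(\epsilon)$.*

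*The implied constants depend on the game.*

*Proof:* We follow the radius and coradius reasoning of [19]. Reference payoffs take finitely many values, so the protocol is a finite Markov chain. Call a state a *rest state* if all SUs are settled, all flags are lowered, and the reference channels yield the reference payoffs. Let $\Omega^*$ be the set of rest states whose profile is a $\tau$-approximate PNE. It is nonempty by the choice of $\tau$.

We claim that every state has a path to $\Omega^*$ with at most one probe. If all SUs are settled, then within two iterations without probes we reach a rest state or some SU becomes restless. At a rest state outside $\Omega^*$, one probe makes an SU restless.

Next, let a restless SU $j$ interfere with a settled SU $j'$. Fix the channels of all SUs except $j$, with the settled SUs on their reference channels. Placing $j$ on the channel of $j'$, or elsewhere, gives $j'$ two different payoffs. At least one of them differs from its reference payoff. With positive probability, the corresponding profile is played twice and nobody settles, after which $j'$ is restless. By connectivity, all SUs can become restless. They can then play a $\tau$-approximate PNE and settle together.

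This proves the claim. Hence $\Omega^*$ is reached within a bounded number of iterations with probability at least a constant times $\epsilon$, which gives (a).

Now start in $\Omega^*$. With probability $1-O(\epsilon)$, nobody probes and the state is unchanged. A single probe makes nobody restless, and the state is restored if the next iteration has no probe. The remaining event has probability $O(\epsilon^2)$ and is followed by an expected wait $O(1/\epsilon)$. Between successive visits to $\Omega^*$, the expected number of iterations in which no $\tau$-approximate PNE is played is thus $O(\epsilon)$. The ergodic theorem, applied in each recurrent class, gives (b). ■

**Remark.** By Theorem 2, the tolerance $\tau=2\lambda(C-1)\operatorname{herdisc}(A)$ always suffices. By Theorem 2(a), no protocol can guarantee a pure profile with error $\lambda d$ when $C\ge3$ and $d\le c\operatorname{detlb}(A)-2$, even with central control.

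## VI. Performance Evaluation

We now evaluate the bounds analytically. In a *unit ball network* in $\mathbb R^k$, the sites are points, and two sites are adjacent when their distance is at most $1$. The case $k=2$ is the unit disk model. In this section, constants may depend on $k$.

**Lemma 5.** *Let $k\ge2$, and let $A$ be the interference matrix of the unit ball network on the grid $R^{-1}\mathbb Z^k\cap[-1,3)^k$. Then $\operatorname{detlb}(A)=\Omega(R^{(k-1)/2})$ as the integer $R$ grows.*

*Proof:* For a compact operator $P$, let $\nu_P(x)$ be the number of singular values that are at least $x$. Weyl's inequality gives
$$\nu_{P+Q}(x+x')\le\nu_P(x)+\nu_Q(x'). \tag{7}$$

Let $F$ be convolution with the indicator of the unit ball on the torus $(\mathbb R/4\mathbb Z)^k$. Its eigenvalues are the values of the Fourier transform of the ball at the points $\xi\in\frac14\mathbb Z^k$. By the standard Bessel asymptotics, they equal
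$$\pi^{-1}\|\xi\|^{-(k+1)/2}\Big[\cos\big(2\pi\|\xi\|-(k+1)\pi/4\big)+O(1/\|\xi\|)\Big].$$
Consider the region $\rho\le\xi_1\le2\rho$, $\|(\xi_2,\dots,\xi_k)\|\le\rho$. There, a step of $1/4$ in $\xi_1$ changes the phase by an amount between $\pi/3$ and $\pi/2$. At one of any two such consecutive points, the cosine has modulus at least $1/2$. Hence there are constants $c_1,c_2>0$ such that, for large $\rho$,
$$\nu_F(2x)\ge2c_1\rho^k,\qquad x=c_2\rho^{-(k+1)/2}.$$

Let $F_R$ be obtained by rounding both arguments of the kernel of $F$ down to the grid of spacing $1/R$. The two kernels differ only at pairs whose distance is within $2\sqrt k/R$ of $1$. The squared Hilbert–Schmidt norm of $F-F_R$ is thus $O(1/R)$, and
$$\nu_{F-F_R}(x)=O(\rho^{k+1}/R).$$
Choose $\rho$ to be a sufficiently small constant times $R$. Then (7) gives $\nu_{F_R}(x)\ge c_1\rho^k$.

Let $\tilde A$ be the interference matrix of the grid on the torus. Its nonzero singular values are $R^k$ times those of $F_R$. So $\tilde A$ has $\Omega(R^k)$ singular values of size $\Omega(R^{(k-1)/2})$.

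Split the columns of $\tilde A$ according to the $4^k$ unit cubes of the torus. By (7), one block has the same property, with smaller constants. By translation invariance, we may take the block of $[0,1)^k$. A point of this cube and a point of $[-1,3)^k$ are within distance $1$ on the torus exactly when they are so in $\mathbb R^k$. The block is therefore a submatrix of $A$.

Thus $A$ has $t=\Omega(n)$ singular values of size at least $s=\Omega(R^{(k-1)/2})$, where $n=(4R)^k$. By the Cauchy–Binet formula, its squared $t\times t$ minors sum to at least $s^{2t}$. There are at most $4^n$ such minors, so $\operatorname{detlb}(A)\ge2^{-n/t}s$. ■

**Theorem 4** (Worst-case slack). *Fix $C\ge3$. The least slack that guarantees an equilibrium in every game of the given class is:*

*(a) at most $2C-3$ for unit ball networks on a line;*

*(b) $\Theta(\Delta^{1/2-1/(2k)})$ as $\Delta\to\infty$ for unit ball networks in $\mathbb R^k$, with $k\ge2$ fixed and at most $\Delta$ SUs in range of any SU;*

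*(c) $\Theta(\sqrt N)$ as $N\to\infty$ for arbitrary graphs with at most $N$ SUs.*

*For $\lambda$-Lipschitz games, the least $\tau$ that guarantees a $\tau$-approximate PNE obeys the same bounds multiplied by $\lambda$.*

*Proof:* For the upper bounds, discard the empty sites and apply Proposition 2.

(a) Neighborhoods are intervals. Alternating signs along any set of sites shows that $\operatorname{herdisc}(A)=1$.

(b) Partition $\mathbb R^k$ into cubes of diameter $1$. Each cube contains at most $\Delta+1$ sites, and each unit ball meets $O(1)$ cubes. Unit balls have $O(t^k)$ traces on $t$ points, because an arrangement of $t$ spheres in $\mathbb R^k$ has $O(t^k)$ faces. Applying Theorem 1(c) in each cube gives $\operatorname{herdisc}(A)=O(\Delta^{1/2-1/(2k)})$.

For the lower bound, take the largest $R$ with $K_0(4R)^k\le\Delta$, and combine Lemma 5 with Theorem 2(a).

(c) The upper bound follows from Theorem 1(b). For the lower bound, let $q$ be the largest power of two with $2K_0q\le N$. Take a Hadamard matrix of order $q$ whose first row and column consist of ones. Subtract the first row from the others and divide them by $-2$. Deleting the first row and column leaves a zero-one matrix of order $q-1$ whose determinant has modulus $q^{q/2}2^{-(q-1)}$. The bipartite graph that it defines has $\operatorname{detlb}(A)\ge\sqrt q/2$. Theorem 2(a) completes the proof. ■

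In the plane, the slack is therefore of order $\Delta^{1/4}$, whatever the area covered by the network. This is well below the fluctuations of order $\sqrt\Delta$ that independent randomization can create in the loads. The exponent cannot be improved, even with SUs on a square grid, three channels and the payoffs of [1].

## VII. Conclusion

We have shown that, for a fixed number $C\ge3$ of channels, the hereditary discrepancy of the interference graph determines the worst-case distance from pure equilibrium up to a logarithmic factor and an additive constant. For unit ball networks in dimension at least two and for arbitrary graphs, we have found the exact order. A payoff-based protocol with bounded memory attains this accuracy on connected networks with Lipschitz payoffs.

The constants in our lower bound are very large, so that bound is asymptotic. The constant in the delay $O(1/\epsilon)$ may be exponential in $N$. It remains open whether the logarithmic factor can be removed for every graph, and on which networks the optimal slack can be reached in polynomial time.
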